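# On the Solvability of the Corrector Step in the Second Degree Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second degree method of Hettlich and Rundell follows each Newton step by a linear corrector equation. We ask whether this equation has a solution when the unknown is a smooth plane curve, varied along a transversal direction field. For the inverse potential problem it is solvable for all sufficiently small smooth predictors if and only if the field is nowhere normal to the curve. Radial variations never have this property. The obstruction is a Fredholm index, which we compute for predictors with simple zeros. For a disc displaced by less than its radius the radial corrector has no square integrable solution, whereas for small displacements an oblique variation gives a step with cubic error. In sound–soft scattering the same criterion decides solvability for arbitrary right hand sides in $H^s$, $s>1/2$, provided the normal derivative of the total field has no zeros.

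**Keywords:** Halley's method, second domain derivative, inverse obstacle problems, Fredholm index

**AMS subject classification:** 35R30, 47A53, 65J15, 65J20

## 1 Introduction

Let

$$F(x)=g \tag{1.1}$$

be a nonlinear inverse problem whose forward operator is twice differentiable. In the second degree method of Hettlich and Rundell [7], a form of Halley's iteration, a predictor $\tilde h$ is obtained from the Newton equation

$$F'[x]\tilde h=g-F(x), \tag{1.2}$$

and the update $h$ from the corrector equation

$$Th:=F'[x]h+\tfrac12F''[x](\tilde h,h)=g-F(x). \tag{1.3}$$

In practice both equations are regularised. Regularising (1.2) approximates the solution of a linearised problem, for which uniqueness theorems are often available. It is natural to ask what is being approximated in (1.3). If the Newton equation has a unique solution, and this solution is small, does the corrector equation have one too?

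For well–posed problems the Neumann series gives a positive answer [7, Theorem 2.1]. It does so again if $F''[x](\tilde h,\cdot)=F'[x]B$ with a bounded operator $B$ of norm $O(\|\tilde h\|)$. Range invariance conditions on $F'$ and $F''$ are used in Kaltenbacher's convergence analysis [8], and [9] instead relies on a source condition. For the inverse potential problem, solvability is noted in [7, section 5] after truncation to a fixed number of Fourier modes, and the second derivative is expected there to have little effect on the conditioning. Later second order methods for obstacles [5, 10] also work with regularised equations. We are not aware of any study of (1.3) itself for an unknown boundary.

For such problems $B$ is a first order operator, and the predictor multiplies its leading term. The corrector is therefore a singular perturbation of the Newton equation, and it degenerates where the predictor changes sign. We will see that its solvability is decided by a quantity which the first derivative ignores, the tangential component of the variation. Suppose a smooth plane curve is moved along the field

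$$Z=\nu+\beta\tau, \tag{1.4}$$

where $\nu$ and $\tau$ are the unit normal and tangent. For the inverse potential problem we prove that *the corrector equation is solvable for all sufficiently small smooth predictors if and only if $\beta$ has no zero*. In that case the solution is unique and satisfies a uniform bound. A radial field is normal at the points of largest and smallest radius, so the usual starlike parametrisation never meets the condition.

The obstruction is topological. Suppose the normal component $a$ of the predictor has simple zeros, none of which is a zero of $\beta$. Then for small amplitudes the index of the corrector, taken relative to $F'$, is twice the winding number of the curve $\beta+ia$. Either sign occurs, so that uniqueness can fail as well as existence.

The closest earlier work comes from another subject. For $\beta=0$ the transposed corrector equation of the potential problem is a Robin condition whose normal derivative has a sign–changing coefficient. This is the Dirichlet singularity of Berry and Dennis [1]. Its oscillating singular solutions, and the resulting defect of the Laplacian, were analysed by Marletta and Rozenblum [11] and Nazarov and Popoff [13]; see also [2]. Our index in the normal case is the counterpart of that defect. Thresholds in the Sobolev order, such as those below, are familiar from radial point estimates [15]. Winding numbers are classical for nondegenerate oblique derivative problems [12], and our existence proof uses the positivity method of Friedrichs [4]. The contribution of this paper is the connection with (1.3), the index for degenerate oblique variations, and the resulting solvability criterion.

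Section 2 treats a class of operators containing the correctors of both shape problems in [7]. Section 3 proves the criterion for the inverse potential problem. In section 4 we consider exact data from a displaced disc, where the obstruction can be written down explicitly. Section 5 deals with obstacle scattering. The last section shows that for the potential problem in three or more dimensions no direction field gives solvability for all right hand sides and all small predictors. Our results concern a single step. They do not conflict with the convergence theorem of [7], in which the regularisation parameters are fixed.

## 2 The corrector operator

Let $\Gamma=\partial D$ be a $C^\infty$ Jordan curve of length $\ell$, parametrised counterclockwise by arc length $t$. We denote by $\nu$ the outward normal and by $\kappa$ the curvature, so that $\nu'=\kappa\tau$. The varied curves are $\Gamma_h=\{x+h(x)Z(x):x\in\Gamma\}$. Every smooth transversal field can be normalised to the form (1.4), since this only multiplies $\tilde h$ and $h$ by a fixed function without zeros. After this normalisation we write $a$ for the predictor, which is always a real $C^\infty$ function.

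The Sobolev spaces $H^s=H^s(\Gamma)$ are complex, and $\|\cdot\|$ is the $L^2$ norm. Let $\partial=d/dt$, and let $\Pi_+$ and $\Pi_-$ be the projections onto the nonnegative and the negative Fourier modes. The Hilbert transform $\mathcal H$ multiplies the $n$-th mode by $-i\,\mathrm{sgn}\,n$, and $|\partial|=\mathcal H\partial$. We use the standard calculus of pseudodifferential operators [14].

In both applications we will find $T=F'P_a$, where $F'$ is injective on distributions and

$$P_ah=h+\tfrac12(\mathcal H-\beta)(ah)'+R_ah. \tag{2.1}$$

Here $R_a$ is a classical pseudodifferential operator of order zero which depends linearly on $a$. For each $s$ there are $k$ and $C$ with $\|R_a\|_{H^s\to H^s}\le C\|a\|_{C^k}$. We denote by $r_a^\pm(t)$ its principal symbol at positive and negative frequencies. These properties are assumed throughout this section.

The operator $\mathcal H-\beta$ has the symbol $-(\beta\pm i)$ and is elliptic. Hence the functions $h\in H^s$ with $P_ah\in H^s$ form the space

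$$X_a^s=\{h\in H^s:\ ah\in H^{s+1}\},$$

which we equip with its natural norm. The following result is proved in the appendix.

**Theorem 2.1** *Let $s\in\mathbb R$, assume that all zeros $t_1,\dots,t_m$ of $a$ are simple, and define*

$$\mu_j^\pm=\frac{2\,(1+r_a^\pm(t_j))}{a'(t_j)\,(\beta(t_j)\pm i)}.$$

*Then $P_a:X_a^s\to H^s$ is a Fredholm operator if and only if $\operatorname{Re}\mu_j^\pm\ne s+\frac12$ for all $j$ and both signs. In this case*

$$\operatorname{ind}P_a=\frac12\sum_{j=1}^m\sum_\pm\operatorname{sgn}\Big(\operatorname{Re}\mu_j^\pm-s-\frac12\Big). \tag{2.2}$$

For small predictors the formula simplifies.

**Corollary 2.2** *Let $a$ have only simple zeros, and assume that*

$$\pm\frac{2\operatorname{Im}r_a^\pm(t_j)}{a'(t_j)}<s+\frac12\qquad\text{for both signs, whenever }\beta(t_j)=0. \tag{2.3}$$

*Then for all sufficiently small $\epsilon>0$ the operator $P_{\epsilon a}:X^s_a\to H^s$ is Fredholm, and*

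$$\operatorname{ind}P_{\epsilon a}=\sum_{\beta(t_j)\neq0}\operatorname{sgn}\big(a'(t_j)\beta(t_j)\big)-\#\{j:\beta(t_j)=0\}. \tag{2.4}$$

*If $a$ and $\beta$ have no common zero, this is twice the winding number of $\beta+ia$ about the origin. If they have a common zero, at least one of $P_{\epsilon a}$ and $P_{-\epsilon a}$ has negative index for each small $\epsilon$.*

**Proof:** For the predictor $\epsilon a$ we have

$$\operatorname{Re}\mu_j^\pm=\frac{2\beta(t_j)}{\epsilon\,a'(t_j)(1+\beta(t_j)^2)}+O(1).$$

If $\beta(t_j)=0$, then $\operatorname{Re}\mu_j^\pm$ equals the left hand side of (2.3) for every $\epsilon$. This gives (2.4). The curve $\beta+ia$ meets the real axis at the $t_j$, and it crosses counterclockwise precisely if $a'\beta>0$. The signed crossings of each half axis add up to the winding number. Finally, (2.3) is unchanged if $a$ is replaced by $-a$, and the two indices have the sum $-2\,\#\{j:\beta(t_j)=0\}$. $\square$

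If the field is nowhere normal, much more is true, and no assumption on the zeros of $a$ is needed.

**Theorem 2.3** *Assume that $\beta$ has no zero and let $s\in\mathbb R$. There are $k\in\mathbb N$ and $\epsilon,C>0$ such that $P_a:X_a^s\to H^s$ is bijective whenever $\|a\|_{C^k}\le\epsilon$, and*

$$\|P_a^{-1}f\|_{H^s}\le C\|f\|_{H^s}\qquad\text{for all }f\in H^s.$$

**Proof:** Suppose $\beta\ge\beta_0>0$. For negative $\beta$ the operator $Q$ below is replaced by $-Q$. Let $M=(\lambda^2-\partial^2)^{s/2}$ with $\lambda\geq1$, and denote its eigenvalues by $m_n$. They satisfy

$$|m_n/m_{n'}-1|\le C\,(1+|n-n'|)^{|s|+2}/(\lambda+|n|).$$

By Schur's test we obtain, in the operator norm of $L^2$,

$$\|M\beta M^{-1}-\beta\|\le C/\lambda,\qquad\|\partial[M,a]M^{-1}\|\le C\|a\|_{C^k}$$

for some $k$. The operator $M$ maps $X_a^s$ isomorphically onto $X_a^0$, and

$$MP_aM^{-1}h=h-\tfrac12E\,(ah)'+\tilde R_ah,\qquad E=M\beta M^{-1}-\mathcal H,$$

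with $\|\tilde R_a\|\le C\|a\|_{C^k}$. Since $\mathcal H$ is skew–adjoint, we can fix $\lambda$ so large that $\operatorname{Re}(Eh,h)\ge\frac12\beta_0\|h\|^2$. Then $E$ is invertible in $L^2$, and $\operatorname{Re}(E^{-1}h,h)\ge c\|h\|^2$ with $c>0$ independent of $a$. Define

$$Qh=E^{-1}MP_aM^{-1}h=E^{-1}(I+\tilde R_a)h-\tfrac12(ah)'.$$

For smooth $h$, integration by parts gives

$$\operatorname{Re}\big((ah)',h\big)=\frac12\int_\Gamma a'|h|^2\,dt. \tag{2.5}$$

By Friedrichs' lemma on mollifiers, smooth functions are dense in $X_a^0$, so (2.5) holds on this space. For small $\|a\|_{C^k}$ we conclude

$$\operatorname{Re}(Qh,h)\ge\tfrac c2\|h\|^2,\qquad h\in X_a^0. \tag{2.6}$$

This proves uniqueness and the estimate.

It also shows that the Galerkin equations for $Qh=\varphi\in L^2$ in the trigonometric polynomials of degree $N$ are uniquely solvable, with $\|h_N\|\le2\|\varphi\|/c$. A weak accumulation point $h$ satisfies $Qh=\varphi$ in the sense of distributions. Hence $(ah)'\in L^2$ and $h\in X_a^0$. $\square$

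## 3 The inverse potential problem

Let $\Omega$ be a disc containing $\overline D$. Let $F(\Gamma)=\partial u/\partial\nu$ on $\partial\Omega$, where $\triangle u=\chi_D$ in $\Omega$ and $u=0$ on $\partial\Omega$. By Green's formula,

$$\int_{\partial\Omega}F(\Gamma)\,v\,ds=\int_Dv\,dx$$

for all $v$ which are harmonic in $\Omega$ and smooth up to the boundary. The map $(\sigma,t)\mapsto x(t)+\sigma Z(t)$ has the Jacobian $1+\sigma b$, where $b=\det(Z,Z')=\beta'+\kappa(1+\beta^2)$. Therefore

$$\int_{\partial\Omega}\big(F(\Gamma_h)-F(\Gamma)\big)v\,ds=\int_\Gamma\int_0^{h}v(x+\sigma Z)(1+\sigma b)\,d\sigma\,dt.$$

The linear term in $h$ is $\int_\Gamma hv\,dt$, and the quadratic term is $\frac12\int_\Gamma h^2(\Lambda v+\beta v'+bv)\,dt$. Here $\Lambda$ is the Dirichlet-to-Neumann operator of $D$.

Thus $F'$ extends to distributions on $\Gamma$. It is injective on them, because the traces of harmonic polynomials are dense in $C^\infty(\Gamma)$. Moving the operators from $v$ to the variation, we find $T=F'P_a$ with

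$$P_ah=h+\tfrac12A(ah),\qquad A=\Lambda-\beta\partial+\kappa(1+\beta^2). \tag{3.1}$$

Since $\Lambda-|\partial|$ has order at most zero, this is of the form (2.1), and $r_a^\pm$ vanishes at the zeros of $a$.

If $a$ solves the Newton equation (1.2), the corrector equation (1.3) is equivalent to

$$P_ah=a. \tag{3.2}$$

Every smooth real $a$ is the predictor for some data, namely $g=F(\Gamma)+F'a$. We do not require here that $g$ is generated by a domain. Data of that kind are considered in the next section.

**Theorem 3.1** *Let $s\ge0$. The following statements are equivalent.*

*a) The field $Z$ is nowhere normal to $\Gamma$, i.e. $\beta$ has no zero.*

*b) For all $a$ in some $C^\infty$ neighbourhood of zero, $P_a:X_a^s\to H^s$ is bijective.*

*c) For all $a$ in some $C^\infty$ neighbourhood of zero, the corrector equation (3.2) has a solution $h\in L^2$.*

A negative index does not by itself contradict c), since the right hand side of (3.2) is tied to the operator. The following lemma closes this gap.

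**Lemma 3.2** *Let $a$ have only simple zeros, and let $P_a:X_a^0\to L^2$ be Fredholm with negative index. Then every $C^\infty$ neighbourhood of $a$ contains a predictor with the same zeros for which (3.2) has no solution in $L^2$.*

**Proof:** For a small real $p\in C^\infty(\Gamma)$ consider the predictor $a/(1+p)$. With $h=(1+p)y$, its corrector equation reads

$$(P_a+p)\,y=\frac a{1+p},\qquad y\in X_a^0. \tag{3.3}$$

Suppose that this is solvable for all $p$ in an open neighbourhood of zero. We take the neighbourhood so small that $P_a+p$ is Fredholm with negative index. Choose $p$ in it for which the null space has the least dimension, and rename $a/(1+p)$ as $a$. By upper semicontinuity, the dimension of the null space of $P_a+p$ is now constant for small $p$.

Let $W$ be a closed complement of the null space of $P_a$, and fix any real smooth $p$. For small real $\lambda$, the operators $P_a+\lambda p$ are uniformly bounded below on $W$, and $W$ is a complement of their null spaces. So (3.3), with $\lambda p$ in place of $p$, has a unique solution $y_\lambda\in W$. Moreover $y_\lambda\to y_0$ as $\lambda\to0$, and $y_0$ does not depend on $p$. Subtraction gives

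$$P_a(y_\lambda-y_0)=-\lambda p\Big(y_\lambda+\frac a{1+\lambda p}\Big).$$

Let $v\in L^2$, $v\neq0$, annihilate the range of $P_a$. We test with $v$, divide by $\lambda$ and pass to the limit. This yields $\int_\Gamma p\,v\,(y_0+a)\,dt=0$ for all $p$, and hence $v\,(y_0+a)=0$.

The function $v$ satisfies

$$v+\tfrac12a\,(\Lambda v+\beta v'+bv)=0.$$

This equation is elliptic away from the zeros of $a$, so $v$ is smooth there. It cannot vanish on an arc, because its harmonic extension would then have zero Cauchy data on a smaller arc. Since $y_0$ is continuous away from the zeros of $a$, it follows that $y_0=-a$.

Now (3.2) becomes $A(a^2)=-4a$. The index is nonzero, so $a$ has a zero $t_j$, and there this identity reads $\Lambda(a^2)(t_j)=0$. But the harmonic extension of $a^2$ is nonconstant and attains its minimum at that point. This contradicts Hopf's lemma. $\square$

**Proof of Theorem 3.1.** Theorem 2.3 shows that a) implies b), and b) implies c). Suppose $\beta(t_0)=0$ and let $a=\sin(2\pi(t-t_0)/\ell)$. Condition (2.3) holds with $s=0$. By Corollary 2.2 there are arbitrarily small multiples of $a$ with negative index, and Lemma 3.2 shows that c) fails. $\square$

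Consider in particular a starlike curve with radial function $q$ and radial variations, as in [7]. Then $\beta=\dot q/q$, where the dot is the derivative with respect to the polar angle. So a) always fails.

If $q$ is constant, Theorem 2.1 gives the index $-m$ in $H^s$, $s>-\frac12$, for every predictor with $m$ simple zeros, whatever its size. If $q$ is not constant, let $q_*$ be a regular value which is attained $m\geq2$ times. For fixed $s$ and small $\epsilon$, the radial predictors $\pm\epsilon(q-q_*)$ have the indices $\pm m$ by (2.4). With the upper sign, $T$ has a null space of dimension at least $m$ in $H^s$, although $F'$ is injective.

With a field that is nowhere normal the step has the accuracy for which it was designed.

**Corollary 3.3** *Assume that $\beta$ has no zero. Let $h_\epsilon$ and $a_\epsilon$ be smooth families in $C^\infty(\Gamma)$ with $h_0=0$, such that $a_\epsilon$ is the predictor for the exact data $F(\Gamma_{h_\epsilon})$. Then, for every $s$,*

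$$\|P_{a_\epsilon}^{-1}a_\epsilon-h_\epsilon\|_{H^s}=O(\epsilon^3).$$

**Proof:** We have $F'a_\epsilon=F'\big(h_\epsilon+\frac12A(h_\epsilon^2)\big)+O(\epsilon^3)$. Since $F'$ is injective, a comparison of Taylor coefficients gives $a_\epsilon=h_\epsilon+\frac12A(h_\epsilon^2)+O(\epsilon^3)$ in $C^\infty(\Gamma)$. Hence

$$P_{a_\epsilon}h_\epsilon-a_\epsilon=\tfrac12A\big((a_\epsilon-h_\epsilon)h_\epsilon\big)+O(\epsilon^3)=O(\epsilon^3),$$

and Theorem 2.3 applies. $\square$

## 4 The frozen scheme and a displaced disc

The frozen scheme of [7] evaluates the derivatives at a circle concentric with $\Omega$. We scale lengths so that $\Gamma$ is the unit circle and $\Omega$ has the radius $1/r_0>1$. Then $F'$ multiplies the $n$-th Fourier coefficient by $r_0^{|n|+1}$, and for constant $\beta$ we have $A=|\partial|-\beta\partial+1+\beta^2$.

Let $\Pi_N$ be the projection onto the modes $|n|\le N$. The truncated corrector equation is

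$$\Pi_NP_ah_N=\Pi_Na,\qquad h_N=\Pi_Nh_N. \tag{4.1}$$

For $\beta=0$ it corresponds to the system (5.7) of [7].

Let the true source be the disc of radius one centred at $(\rho,0)$, where $0<\rho<1$ and $1+\rho<1/r_0$. Then $\Gamma$ encloses the correct area, and it is the starting guess proposed in [7]. By the mean value property the Newton equation reads

$$\int_0^{2\pi}a\,v\,dt=\pi\big(v(\rho)-v(0)\big) \tag{4.2}$$

for harmonic $v$, where the plane is identified with $\mathbb C$. Its solution is

$$a(t)=\sum_{n\ge1}\rho^n\cos nt=\frac{\rho(\cos t-\rho)}{1-2\rho\cos t+\rho^2}. \tag{4.3}$$

**Theorem 4.1** *Consider these exact data $g$ and radial variations, $\beta=0$. For every $\rho$ as above the corrector equation has no solution in $L^2$. Moreover, there is $c>0$ with the following properties.*

*a) For all large $N$, any solution of (4.1) satisfies $\|h_N\|\ge c\sqrt N$.*

*b) For all small $\delta>0$, any $h\in L^2$ with $\|Th-(g-F(\Gamma))\|\le\delta$ satisfies $\|h\|\ge c\sqrt{\log(1/\delta)}$.*

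*The norms of the Tikhonov solutions of (1.3) tend to infinity as the regularisation parameter tends to zero.*

**Proof:** The transposed operator is $P_a^\top v=v+\frac12a(|\partial|+1)v$. We first construct an element of its null space. With $z=e^{it}$ the predictor is the rational function

$$a(z)=\frac{\rho\,(z^2-2\rho z+1)}{2(1-\rho z)(z-\rho)},$$

and

$$-\frac2{z\,a(z)}=\frac4z-\frac{4(1-\rho^2)}{\rho\,(z^2-2\rho z+1)}.$$

Put $\rho=\cos\theta$ with $0<\theta<\pi/2$. Integration shows that

$$V(z)=z^3\left(\frac{1-e^{-i\theta}z}{1-e^{i\theta}z}\right)^{2i\tan\theta}=\sum_{n\ge3}V_nz^n \tag{4.4}$$

satisfies $V+\frac12a\,(zV)'=0$ in $\rho<|z|<1$. The branch is the one for which $V_3=1$. The function $V$ is bounded and holomorphic in the unit disc. Comparing Laurent coefficients, we obtain $P_a^\top V=0$ on $\Gamma$ in the sense of distributions. Also

$$V(\rho)=\rho^3e^{-2(\pi-2\theta)\tan\theta}\neq0.$$

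Next we truncate $V$. We have $|V''(z)|\le C\operatorname{dist}(z,\{e^{\pm i\theta}\})^{-2}$. Cauchy's formula for $V''$ on the circle $|z|=1-1/n$ therefore gives $|V_n|\le C/n$. Let $\chi_n=\max(1-|n|/N,0)$ and $v_N=\sum\chi_nV_nz^n$. Since $P_a^\top V=0$, the $n$-th Fourier coefficient of $P_a^\top v_N$ is

$$\frac12\sum_{k\ge3}\hat a_{n-k}\,(\chi_k-\chi_n)\,(k+1)V_k.$$

Here $|\hat a_j|\le\rho^{|j|}$ and $|\chi_k-\chi_n|\le|k-n|/N$, and $\chi_k=\chi_n$ if $k,|n|\ge N$. The coefficient is thus at most $C/N$ for $|n|\le N$, and at most $CN^{-1}\sum_{j\ge|n|-N}j\rho^j$ otherwise. Hence

$$\|P_a^\top v_N\|\le CN^{-1/2}.$$

For $h\in L^2$, equation (4.2) gives

$$\pi\,v_N(\rho)=\int_0^{2\pi}h\,P_a^\top v_N\,dt-\int_0^{2\pi}(P_ah-a)\,v_N\,dt.$$

Since $v_N(\rho)\to V(\rho)$ and $\|v_N\|\le\|V\|$, we conclude for all large $N$ that

$$1\le C\Big(N^{-1/2}\|h\|+\|\Pi_N(P_ah-a)\|\Big), \tag{4.5}$$

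with $C$ independent of $h$ and $N$. This proves nonexistence and a). In case b) we have $\|\Pi_N(P_ah-a)\|\le Cr_0^{-N}\delta$, and we choose the largest $N$ with $r_0^{-N}\le\delta^{-1/2}$.

The last assertion follows from b) if $T:L^2(\Gamma)\to L^2(\partial\Omega)$ has dense range, because the Tikhonov residuals then tend to zero. The transpose of $F'$ is injective and has smooth values. So it suffices to show that $P_a^\top v=0$ has no smooth solution $v\neq0$.

Multiplying this equation by $4(1-2\rho\cos t+\rho^2)$, we obtain

$$\big(4+2\rho^2(1-|n|)\big)\hat v_n+\rho\,(|n+1|-3)\,\hat v_{n+1}+\rho\,(|n-1|-3)\,\hat v_{n-1}=0.$$

The five equations with $|n|\le2$ involve only $\hat v_{-2},\dots,\hat v_2$. Their matrix is strictly diagonally dominant by columns, since $4+2\rho^2>6\rho$, $4>4\rho$ and $4-2\rho^2>\rho$. These coefficients therefore vanish, and all others are determined by $\hat v_{\pm3}$. Thus $v=c_1V+c_2\overline V$.

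If $v$ is smooth, so are $\Pi_+v=c_1V$ and $\Pi_-v=c_2\overline V$. But $|V|$ takes the different values $e^{2\theta\tan\theta}$ and $e^{-2(\pi-\theta)\tan\theta}$ on the two arcs between $e^{\pm i\theta}$. Hence $v=0$. $\square$

The obstruction can be very weak. The ratio $V(\rho)/\|V\|_\infty=\rho^3e^{-2(\pi-\theta)\tan\theta}$ is of order $\rho^3e^{-\pi/\rho}$ for small $\rho$. One should therefore not expect to see the divergence with a few modes and a small displacement.

Tilting the direction of variation by $45^\circ$ removes the obstruction for small predictors, uniformly in the number of modes.

**Theorem 4.2** *Let $\Gamma$ be the unit circle and $\beta=1$. Let $a$ be any smooth predictor with*

$$\gamma:=\tfrac12-\tfrac14\|a'\|_\infty-\|a\|_\infty>0.$$

*Then (4.1) is uniquely solvable for every $N$, and $\|h_N\|\le\|a\|/\gamma$. The $h_N$ converge in $L^2$ to the unique $L^2$ solution of (3.2).*

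**Proof:** The operator $E=I-\mathcal H$ commutes with $\Pi_N$, and $E^{-1}$ has the eigenvalues $1$ and $(1\pm i)^{-1}$. We have

$$Qh:=E^{-1}P_ah=E^{-1}\big((1+a)h\big)-\tfrac12(ah)'.$$

By (2.5), for $h\in X_a^0$,

$$\operatorname{Re}(Qh,h)=\operatorname{Re}\big(E^{-1}((1+a)h),h\big)-\frac14\int_\Gamma a'|h|^2\,dt\ge\gamma\|h\|^2.$$

Equation (4.1) is the Galerkin equation for $Qh=E^{-1}a$. As in the proof of Theorem 2.3 we obtain solvability, the bound, and weak convergence to the unique solution $h$.

The middle expression above is the square of an equivalent Hilbert norm on $L^2$. Its value at $h_N$ is $\operatorname{Re}(E^{-1}a,h_N)$, which converges to its value at $h$. So the convergence is strong. $\square$

The predictor (4.3) does not depend on $\beta$, and it satisfies this hypothesis for $\rho\le\frac14$. By Corollary 3.3, one oblique step recovers the displaced disc with an error $O(\rho^3)$ in every Sobolev norm. The radial step for the same data does not exist.

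## 5 The inverse obstacle problem

Let $D$ be a sound–soft obstacle, and fix a wave number and an incident plane wave. Now $F(\Gamma)$ is the far field pattern of the scattered wave [3]. We write $\psi=\partial u/\partial\nu$ for the normal derivative of the total field, and we assume that $\psi$ has no zero on $\Gamma$. This holds, for example, for a disc at low frequency, where the constant term dominates the Fourier series of $\psi$. As in the linear system (6.12) of [7], the predictor is real and the corrector is sought among complex functions.

Let $\mathcal N$ be the Dirichlet-to-Neumann operator for radiating solutions. It is a classical pseudodifferential operator with principal symbol $-|\xi|$, see [14]. Hence

$$S:=\psi^{-1}\mathcal N\psi=-|\partial|+S_0$$

with $S_0$ of order zero.

The derivative $F'h$ is the far field pattern of the radiating solution with boundary values $-h\psi$. By Rellich's lemma and unique continuation it is injective on distributions. By [7, Theorem 6.1], applied to the fields $aZ$ and $hZ$, the second derivative $F''(a,h)$ is the far field pattern belonging to the boundary values

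$$a\,\mathcal N(h\psi)+h\,\mathcal N(a\psi)+(1-\beta^2)\kappa\,ah\,\psi+\beta\,(ah)'\,\psi.$$

Thus $T=F'P_a$, where $P_a$ has the form (2.1) with

$$2R_ah=[a,|\partial|]h-a\,S_0h-(Sa)\,h-(1-\beta^2)\kappa\,ah.$$

The commutator has the principal symbol $\pm ia'$. At a zero of $a$ we therefore have

$$2r_a^\pm(t_j)=\pm i\,a'(t_j)-(Sa)(t_j). \tag{5.1}$$

All results of section 2 apply, including the winding number formula.

**Theorem 5.1** *Assume that $\psi$ has no zero and let $s>\frac12$.*

*a) If $\beta$ has no zero, then for all $a$ in some $C^\infty$ neighbourhood of zero the equation $Th=F'f$ has a unique solution $h\in H^s$ for every $f\in H^s$. It satisfies $\|h\|_{H^s}\le C\|f\|_{H^s}$ with $C$ independent of $a$.*

*b) If $\beta$ has a zero, then every such neighbourhood contains an $a$ for which $Th=F'f$ has no solution in $H^s$ for some smooth $f$.*

**Proof:** The equation is equivalent to $P_ah=f$, so a) is Theorem 2.3.

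For b), let $\beta(t_0)=0$ and $a=\sin(2\pi N(t-t_0)/\ell)$. By (5.1), the left hand side of (2.3) equals

$$1\mp\frac{\operatorname{Im}(Sa)(t_j)}{a'(t_j)}.$$

Since $|\partial|a$ is real, we have

$$|\operatorname{Im}Sa|\le\|S_0a\|_\infty\le C\|a\|_{H^{3/4}}\le CN^{3/4},$$

while $|a'(t_j)|=2\pi N/\ell$. Because $s+\frac12>1$, condition (2.3) holds for a sufficiently large $N$. By Corollary 2.2, arbitrarily small multiples of $a$ give a Fredholm operator with negative index. Its range is a proper closed subspace of $H^s$ and so cannot contain all smooth functions. $\square$

We do not claim that the right hand sides in b) arise from far field patterns of obstacles. Note also that an oblique field requires no additional direct solves, since the formula for the second derivative already allows tangential components.

## 6 Some remarks on extensions

The remedy of an oblique field is particular to curves. Consider the inverse potential problem for a smooth domain $D$ in $\mathbb R^d$, $d\ge3$, with connected complement. Let $Z=\nu+\beta$ with a smooth tangential field $\beta$. The computation of section 3 gives $T=F'P_a$ with $P_ah=h+\frac12A(ah)$, where

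$$A^*v=\Lambda v+\beta\cdot\nabla v+bv$$

and $b$ is a smooth function.

**Theorem 6.1** *For $d\ge3$ and any $\beta$, every $C^\infty$ neighbourhood of zero contains an $a$ such that $P_ah=f$ has no solution in $L^2(\Gamma)$ for some $f\in L^2(\Gamma)$.*

**Proof:** Choose functions $0\le\phi_k\le1$ in $C^\infty(\Gamma)$, $k\in\mathbb N$, with disjoint supports and with $\phi_k=1$ in a neighbourhood $W_k$ of a point $x_k$. Since $\dim\Gamma\ge2$, there is a covector $\xi_k$ at $x_k$ with $|\xi_k|=2$ and $\beta(x_k)\cdot\xi_k=0$. The principal symbol $|\xi|+i\beta\cdot\xi$ of $A^*$ has the value $2$ there.

In local coordinates let $v_{k,\epsilon}$ be the wave packet $e^{ix\cdot\xi_k/\epsilon}\chi((x-x_k)/\sqrt\epsilon)$, with a fixed cutoff function $\chi$, normalised in $L^2$. For fixed $k$ and $\epsilon\to0$, the standard action of pseudodifferential operators on wave packets and pseudolocality give

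$$\|v_{k,\epsilon}-\tfrac\epsilon2A^*v_{k,\epsilon}\|+\|A^*v_{k,\epsilon}\|_{L^2(\Gamma\setminus W_k)}\to0.$$

Choose $\epsilon_k\le1$ so that this expression is at most $1/k$. We also take the $\epsilon_k$ so small that $a=-\sum\epsilon_k\phi_k$ converges in $C^\infty$ and lies in the given neighbourhood. Since $a+\epsilon_k$ is bounded by one and vanishes on $W_k$, the functions $v_k=v_{k,\epsilon_k}$ satisfy $\|P_a^*v_k\|\le1/k$.

If the equation were always solvable, the open mapping theorem would give a bounded sequence $h_k$ in $L^2$ with $P_ah_k=v_k$. Then $1=(h_k,P_a^*v_k)\to0$, a contradiction. $\square$

The results of section 2 also cover two variants discussed in [7, section 7]. Omitting the factor $\frac12$ in (1.3) replaces $a$ by $2a$, and reusing the previous update, if it is smooth, only changes the meaning of $a$. Neither avoids the obstruction to inverting $P_a$. Chebyshev's corrector, which uses $F''(\tilde h,\tilde h)$, does avoid it. For the potential problem it gives $h=a-\frac12A(a^2)$ and differentiates the predictor once more.

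We have not studied the convergence of the complete iteration with oblique variations, nor its behaviour for noisy data.

## Appendix: Proof of Theorem 2.1

We reduce $P_a$ to a pair of ordinary differential operators, one for each sign of the frequency. Write $X=X_a^0$, and for smooth complex functions $b$, $b_\pm$ define

$$L_bh=(ah)'+bh,\qquad Q(b_+,b_-)h=(ah)'+b_+\Pi_+h+b_-\Pi_-h$$

as operators from $X$ to $L^2$.

The operator $G=-\sum_\pm(\beta\pm i)^{-1}\Pi_\pm$ is a parametrix of $\mathcal H-\beta$. It is Fredholm with index zero, as one sees by deforming $\beta$ to zero. The map $h\mapsto(ah)'$ is bounded from $X_a^s$ to $H^s$. Hence, up to a compact operator between these spaces,

$$2GP_ah=(ah)'-\sum_\pm\frac{2(1+r_a^\pm)}{\beta\pm i}\,\Pi_\pm h.$$

Next we conjugate by $M=(1-\partial^2)^{s/2}$, which maps $X_a^s$ onto $X$. The operator $\partial[M,a]M^{-1}$ has order zero and the principal symbol $sa'$. So $P_a$ is Fredholm if and only if $Q(b_+,b_-)$ is, with the same index, where

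$$b_\pm=sa'-\frac{2(1+r_a^\pm)}{\beta\pm i},\qquad-\frac{b_\pm(t_j)}{a'(t_j)}=\mu_j^\pm-s. \tag{A.1}$$

**Lemma A.1** *Let $\sigma_j=-\operatorname{Re}b(t_j)/a'(t_j)\neq\frac12$ for all $j$. Then $L_b:X\to L^2$ is Fredholm with index $\sum_j\operatorname{sgn}(\sigma_j-\frac12)$.*

**Proof:** If $a$ has no zero, $L_b$ is an elliptic differential operator on a circle and has index zero. Otherwise put $w=ah$. The conditions $w\in H^1$ and $w/a\in L^2$ force $w(t_j)=0$. Thus $L_b$ is the direct sum of operators on the arcs between consecutive zeros. On each arc we have to solve

$$w'+\frac baw=f,\qquad\frac wa\in L^2.$$

Let $W\neq0$ solve the homogeneous equation. Near an endpoint $t_j$, the modulus $|W|$ is comparable to $x^{\sigma_j}$, where $x=|t-t_j|$. The general solution is $W(c+\int f/W)$. By Hardy's inequalities [6, Theorem 330], the maps

$$f\mapsto x^{\sigma-1}\int_x^1y^{-\sigma}f(y)\,dy\quad(\sigma>\tfrac12),\qquad f\mapsto x^{\sigma-1}\int_0^xy^{-\sigma}f(y)\,dy\quad(\sigma<\tfrac12)$$

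are bounded in $L^2(0,1)$. Moreover, $W/a$ is square integrable near $t_j$ precisely if $\sigma_j>\frac12$. So for $\sigma_j>\frac12$ every solution is admissible near $t_j$. For $\sigma_j<\frac12$ exactly one is, namely $W\int_{t_j}^tf/W$.

If both exponents of an arc exceed $\frac12$, the operator is onto with a null space of dimension one. If exactly one does, it is bijective. If neither does, it is injective, and its range is given by the single condition $\int f/W=0$. In each case the index is the mean of the two values $\operatorname{sgn}(\sigma_j-\frac12)$. Summation over the arcs proves the lemma. $\square$

Assume now that $\operatorname{Re}\mu_j^\pm\neq s+\frac12$ for all $j$ and both signs. Commutators of $\Pi_\pm$ with smooth functions are smoothing. Therefore

$$U=\begin{pmatrix}\Pi_+&\Pi_-\\\Pi_-&\Pi_+\end{pmatrix}$$

is a bounded involution of $X\oplus X$ and of $L^2\oplus L^2$. Up to a compact operator,

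$$U\,(L_{b_+}\oplus L_{b_-})\,U=Q(b_+,b_-)\oplus Q(b_-,b_+).$$

By Lemma A.1 both operators on the right are Fredholm, and the sum of their indices is $\operatorname{ind}L_{b_+}+\operatorname{ind}L_{b_-}$.

These two indices are equal. Indeed, deforming $b_\pm$ linearly to their real parts leaves all exponents $\sigma_j$ unchanged, so it preserves the Fredholm property and the indices. For real $b_\pm$, complex conjugation transforms $Q(b_+,b_-)$ into $Q(b_-,b_+)$ up to an operator of finite rank. Consequently

$$\operatorname{ind}Q(b_+,b_-)=\tfrac12\big(\operatorname{ind}L_{b_+}+\operatorname{ind}L_{b_-}\big),$$

and (2.2) follows from (A.1) and Lemma A.1.

Finally, suppose that some $\operatorname{Re}\mu_j^\pm$ equals $s+\frac12$. Adding $\eta a'$ to $b_+$ and $b_-$ shifts all exponents by $-\eta$. For small positive and small negative $\eta$ we obtain Fredholm operators with different indices, and they converge in norm to $Q(b_+,b_-)$ as $\eta\to0$. Since the index is locally constant, $Q(b_+,b_-)$ is not Fredholm. $\square$
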